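# Self-Organisation in the One-Dimensional SOM with M Inputs: a Gain-Independent Bound that is Sharp for Even M

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional SOM is considered with $N$ neurons, a strictly decreasing neighbourhood of width $W$, a gain bounded away from 0 and 1, and an input taking $M\ge3$ values. It is proved that the weights organise with probability one whenever $N\le(\lfloor M/2\rfloor+1)(W+1)$, wherever the values lie. If $M$ is even, or if $W=1$, no larger $N$ has this guarantee: with one more neuron there are inputs, a neighbourhood and a large gain for which an open set of initial weights never organises. For odd $M$, $W-1$ values of $N$ remain undecided.

## 1. Introduction

The Self-Organising Map (SOM) of Kohonen [9] is usually trained on a finite data set, while most proofs that it organises assume a continuous input. This paper asks how long a chain of neurons a given number of data points is certain to organise.

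The chain has $N\ge2$ neurons with weights $\mathbf X=(x_1,\dots,x_N)\in\mathbb R^N$. The inputs $\omega(t)$ are independent, with a common distribution $F$ whose support is $S=\{\omega_1<\dots<\omega_M\}$. The *winner* $v(t)$ minimises $|\omega(t)-x_i(t)|$, and

$$x_i(t+1)=x_i(t)+\alpha(t)\,h(|i-v(t)|)\,(\omega(t)-x_i(t)).\tag{1}$$

Throughout, the gain is deterministic, $W\ge1$, and

$$0<\alpha_*\le\alpha(t)\le\alpha^*<1,\qquad 1=h(0)>\dots>h(W)>0,\qquad h(d)=0\ \ (d>W).\tag{2}$$

Ties may be resolved by any rule under which an immediately repeated input has the same winner. This is automatic unless several weights equal the input, and it holds for the least index rule. The organised configuration

$$D=\{\mathbf X:x_1<\dots<x_N\}\cup\{\mathbf X:x_1>\dots>x_N\}$$

is absorbing. Its first entry time is denoted by $\tau_D$, and the law of the process by $\pi_{\mathbf X(0)}$.

Cottrell and Fort [2] proved that $\tau_D$ is almost surely finite for a uniform input and two neighbours. Wider classes of continuous inputs and of neighbourhoods are treated in [1], [8] and [10]; see [3] for a survey. The closest result for a finite support is that of Flanagan [6], which builds on [4] and [5] and refers to [7] for its full proof. It gives self-organisation for $N\le nW$ when $S$ contains $2^n$ points arranged in $n$ nested levels of well separated pairs of clusters. This suggests the rule $N/W\le\log_2M$.

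Here the condition on the arrangement of the points is removed, and for $M\ge3$ the logarithmic rule is replaced by

$$N\le(\lfloor M/2\rfloor+1)(W+1).\tag{3}$$

When $M$ is even or $W=1$, this is shown to be exactly the best bound valid for all supports, gains and neighbourhoods satisfying (2).

Two ideas come from earlier work. The reduction to favourable finite input sequences goes back to [2]. Carrying the weights to the low inputs, then to the high inputs, and then back is the scheme of [4] and [6].

## 2. Packings of the Support of F

Put $L=W+1$ and $m=\lceil N/L\rceil$. At most $m$ neurons can be pairwise at least $L$ apart. Fix a compact interval $K$ containing $S$ and the initial weights. The weights never leave $K$.

A goal can be *forced* if, for each gain sequence satisfying (2), the inputs can be chosen one at a time, knowing the earlier winners, so that the goal is reached in finitely many steps however ties are resolved.

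**Lemma 1.** *If $D$ can be forced from every point of $K^N$, there are $T<\infty$ and $\delta>0$ such that*

$$\pi_{\mathbf X(0)}(\tau_D>nT)\le(1-\delta)^n\qquad\text{for all }n\ge1,\ \mathbf X(0)\in K^N.\tag{4}$$

*Proof.* Fix an initial state, a gain sequence and a forcing strategy. The possible sequences of winners, stopped at $D$, form a finitely branching tree with no infinite branch, so the tree is finite. Along each branch the weights depend continuously on the initial state and the gains. A neuron that is not nearest to an input remains so under small perturbations, and $D$ is open. The same strategy therefore succeeds, within the same time, for all nearby states and gain sequences.

Compactness of $K^N\times[\alpha_*,\alpha^*]^{\mathbb N}$ gives a common time bound $T$. The random inputs follow the strategy with probability at least $\delta=\min_jF(\{\omega_j\})^T$. Repeat the argument at times $T,2T,\dots$ ∎

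### 2.1 Bursts

Choose $\eta>0$ such that $4\eta$ is less than the gap between any two distinct numbers of the form $|a-b|$ with $a,b\in S$, zero included. A neuron is *near* $b$ if its weight is at distance less than $\eta$ from $b$. The *block* $B(w)$ consists of the neurons $i$ with $|i-w|\le W$. Let $d(b)=\min_i|x_i-b|$.

If $b$ is presented $n$ times in succession, its winner $w$ does not change, and $x_i-b$ is multiplied by $\prod_t(1-\alpha(t)h(|i-w|))>0$. In particular no weight changes its side of $b$. Suppose $d(b)>0$. By (2), once $n$ exceeds a bound that depends on the state only through $d(b)$, all of $B(w)$ is near $b$ and

$$|x_i-b|<|x_{i'}-b|\qquad\text{whenever } i\in B(w),\ |i-w|<|i'-w|.\tag{5}$$

Such a run is a *burst* of $b$. If $d(b)=0$, a burst is only required to bring $B(w)$ near $b$.

A neuron is *pinned* if its weight belongs to $S$. A burst of $b$ creates no pinned neuron, and it unpins every neuron of its block that was pinned at another input. Only inputs with $d(b)>0$ are used below, except in Lemma 5.

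### 2.2 Inserting an input

A *packing* is a list of distinct inputs $b_1,\dots,b_k$ together with neurons $w_1<\dots<w_k$, called their *anchors*. Every gap $w_{j+1}-w_j$ is at least $L$, and $w_j$ is near $b_j$ and is the unique nearest neuron to $b_j$. Inputs in the list are *anchored* and the others are *free*. Consecutive members are *neighbours*. A neuron in none of the blocks $B(w_j)$ is a *stray*. A packing is *full* if its anchors are all the neurons in one residue class modulo $L$.

A burst of an anchored input preserves the packing. A *preparation with pivot $b_p$* consists of bursts of $b_1,\dots,b_{p-1}$, then of $b_k,\dots,b_{p+1}$, and finally of $b_p$. For $j\ge p$, the bursts after that of $b_j$ do not move $w_j,\dots,w_j+W$, and whatever they move ends near another input. Hence, after the preparation:

**(P)** If $j\ge p$ and $w_j\le i\le w_j+W$, then $i$ is near $b_j$ and is strictly closer to $b_j$ than every $i'$ with $|i'-w_j|>|i-w_j|$. The mirror statement holds for $j\le p$.

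**Lemma 2.** *After a preparation with pivot $b_p$, let a burst of a free input $c$ have a winner $u$ which is a stray or belongs to $B(w_p)\setminus\{w_p\}$. Then one can force the packing in which $c$ is anchored at $u$, the $l$-th anchor $w$ to the right of $u$ is moved to $\max(w,u+lL)$, and the $l$-th anchor $w$ to the left is moved to $\min(w,u-lL)$. An input whose anchor would leave the chain becomes free.*

*Proof.* If $u$ is a stray, no anchor has to move. Otherwise treat the anchors to the right of $u$ in order. Suppose the $l$-th one, $w$, belongs to $b$, and that $w<w'=u+lL\le N$. Since $w\ge u+1+(l-1)L$, we have $w'\le w+W$.

The preceding burst had winner $w'-L$. It took every $i\ne w'$ with $|i-w|\le w'-w$ near another input, while $w'$ has not moved since the preparation. By (P), $w'$ is now the unique winner for $b$, and a burst anchors $b$ there. Continue until an anchor need not move, would leave the chain, or none remains. Then do the same on the left. No burst moves the final anchor of another input. ∎

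This operation is an *insertion*, and an input that becomes free is *lost*. The formula for the new anchors has the following consequences, together with their mirror images.

- Anchors move by at most $W$, so only the first and last inputs can be lost. No new stray is created.
- If the first input is lost, all gaps to the left of $u$ become $L$, and the new first anchor lies in $(w_1,L]$. Thus a loss at both ends produces a full packing.
- A full packing remains full, and each of its anchors moves away from $u$.

A neuron belongs to at most two blocks of a packing, and is *shared* if it belongs to two. Each $i\in B(w_j)\setminus\{w_j\}$ is assigned a *side* of $b_j$. If $i$ is shared with a neighbour $b'$, this is the side on which $b'$ lies. Otherwise it is the side on which $x_i$ lies.

Preparations do not change these sides. After a preparation, each neuron that is not a stray is near the last input that moved it. Unless it is an anchor, it lies on its assigned side of that input.

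Say that $b_j$ *faces* $c$ if some neuron of $B(w_j)\setminus\{w_j\}$ is assigned the side of $b_j$ on which $c$ lies. For example:

**(F)** If the first input is lost, the new first input faces it.

Indeed, the old first anchor is then unshared, and in the insertion it was moved only by the new first input.

An anchored input at minimal distance from $c$ is called *closest* to $c$. There are at most two.

**Lemma 3.** *Let $c$ be free in a nonempty packing.*

*(a) Suppose a closest input $b$, with anchor $w$, faces $c$. One can force an insertion of $c$ either at a stray, or at a neuron $u\in B(w)$ which is farthest from $w$ among those assigned the side of $c$. In the latter case, if $b$ shares neurons with a neighbour on the side of $c$, then $u$ is shared and $|u-w|=W$.*

*(b) Suppose no closest input faces $c$. One can force either an insertion at a stray, or a* replacement, *in which $c$ takes the anchor of a closest input $b$ and $b$ becomes free. After a replacement $c$ faces $b$.*

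*Proof.* Make a preparation. By the choice of $\eta$, after any preparation a winner for $c$ is a stray or is near a closest input.

(a) Make a second preparation, with pivot $b$. Its earlier bursts leave $d(b)$ unchanged, so the length $n$ of its last burst can be fixed in advance. That burst leaves some neuron on the side of $c$, at distance at least $\gamma=(1-\alpha^*)^nd(b)$ from $b$. If there is a second closest input, make its burst long enough to bring its block strictly within $\gamma$ of it. A winner for $c$ that is not a stray then lies in $B(w)$ on the side of $c$. By (5) it is as far from $w$ as possible, and Lemma 2 applies.

Under the additional hypothesis, one of $w\pm W$ is shared and is assigned the side of $c$. Before the last burst it was more than $\eta$ from $b$, whereas the unshared neurons were near $b$. No neuron of the block is contracted less than it is. Hence $u$ is shared and $|u-w|=W$.

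(b) Apart from strays and the anchor, the neurons near a closest input lie on the side away from $c$, and are farther from that input than its anchor is. So the winner for $c$ is a stray or the anchor of a closest input $b$. Make a burst of $c$. In the second case the unshared neurons of the block, and the neighbours with which it shares neurons, all lie on the same side of $c$ as $b$. Thus $c$ faces $b$. ∎

To *enter* $c$ is to apply Lemma 3. An *entry sequence* is a succession of entries in which the input freed by a replacement is always entered next. If $c$ replaces $b$ and $b$ then replaces $b'$, then $c$ was not closest to $b$, so $|b-b'|<|c-b|$. An entry sequence therefore cannot go on for ever without an insertion.

### 2.3 Reaching a full packing

**Lemma 4.** *Let $R\subseteq S$ contain the anchored inputs. Every entry sequence in $R$, continued while possible, reaches a packing that is full or contains all of $R$. If $|R|\ge m$, this packing has no strays.*

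*Proof.* Suppose neither happens. A double loss never occurs, so the number of anchors never decreases and is eventually constant. From then on every insertion loses exactly one input. By symmetry, assume that infinitely many losses are on the left.

A loss on the left increases $w_1$ and leaves $w_1\le L$. A subsequent loss on the right cannot change $w_1$, since it would then decrease $w_1$ and make every gap $L$, giving a full packing. Thus $w_1$ increases without bound, a contradiction.

A full packing has no strays. Neither has a packing with $m$ anchors, since a stray is at least $L$ from every anchor. ∎

One burst creates a packing with one member, so Lemma 4 can be started from any state.

**Lemma 5.** *If $M>m$, a state without pinned neurons can be forced.*

*Proof.* It suffices to reduce their number when it is positive. Let $P=\{b:d(b)=0\}$. Make a burst of each $b\in P$, with winner $w(b)$. Then apply Lemma 4 to $S\setminus P$, if this set is nonempty.

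Suppose no neuron has been unpinned. Then each $w(b)$ is pinned at $b$ throughout, and is at least $L$ from the winner of every burst of another input. It is therefore a stray, so the packing is not full and contains all of $S\setminus P$. Its anchors and the $w(b)$ are $M>m$ neurons pairwise at least $L$ apart, which is impossible. ∎

### 2.4 Entries in a full packing

Consider a full packing with at least two members. It has no strays, and all neurons strictly between consecutive anchors are shared. By Lemma 3, the entry of $c$ at a closest input $b$ takes one of three forms.

- **(E1)** $c$ is inserted between $b$ and a neighbour, and lies between them in value. This is what happens if $b$ has a neighbour on the side of $c$.
- **(E2)** $b$ is an end member whose neighbour is on the side away from $c$, and $c$ is inserted beyond $b$.
- **(E3)** $b$ does not face $c$ and is replaced by it. The relative order of the members is unchanged.

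A *turn* is an interior member larger than both its neighbours or smaller than both. A list is *unimodal* if it increases and then decreases, with monotone lists included. No entry increases the number of turns, and a unimodal list stays unimodal.

The left end is *clean* if all weights to the left of $w_1$ lie on the side of $b_1$ away from $b_2$. A clean right end is defined likewise. At a clean left end, $b_1$ can be replaced only if $w_1=1$, since otherwise it faces both ways.

**Lemma 6.** *Take a full packing with at least two members, all in a set $R$ with $|R|>m$. Every entry sequence in $R$, continued long enough, reduces the number of turns, reaches $D$, or makes both ends clean. A clean end stays clean until one of the first two events occurs. If the list is monotone, $D$ can be forced.*

*Proof.* When $b_1$ is lost, every neuron to the left of the new first anchor lies on the same side of the new first input as $b_1$. If that input is $b_2$, this follows from the preparation. If it is the inserted input, then $u=w_1+W$ with pivot $b_1$, or $u=w_1+1$ with pivot $b_2$. In both cases the neurons to the left of $u$ were near $b_1$.

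If only one member remains, both ends have just been lost in an entry (E1). The preceding observation and (5) then give $\mathbf X\in D$.

Suppose from now on that at least two members remain and that the number of turns is unchanged. A loss on the left then makes that end clean, since the new first input was not a turn. Every other insertion decreases $w_1$. Hence the left end eventually becomes clean.

It stays clean. Moving $w_1$ to the left preserves the sides of the neurons beyond it. An insertion beyond a clean end takes place at neuron 1, by Lemma 3(a), and so does a replacement of $b_1$. A new second member, created by (E1) or (E3), is on the same side of $b_1$ as the old one. The right end is treated in the same way.

Finally, let the list be increasing with both ends clean, and make a preparation with pivot $b_1$. The neurons from $w_j$ up to $\min(w_j+W,N)$ are near $b_j$, and those after $w_j$ are above $b_j$. The neurons before $w_1$ are below $b_1$. By (5), $x_1<\dots<x_N$. The decreasing case is symmetric. ∎

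## 3. A Proof of Self-Organisation for Every Support

**Theorem 1.** *Assume (2). Suppose that $M\ge3$ and $N\le(\lfloor M/2\rfloor+1)(W+1)$, or that $M=2$ and $N\le W+1$. For every compact interval $K\supseteq S$ there are $T<\infty$ and $\delta>0$ for which (4) holds. In particular $\tau_D<\infty$ almost surely from every initial state.*

For $n\ge2$, the $2^n$ specially placed points that organise $nW$ neurons in [6] thus organise $(2^{n-1}+1)(W+1)$ neurons, and so do any other $2^n$ points.

The proof first builds a unimodal list from the upper half of $S$. The lower half is then fed in at one end until the turn leaves at the other. Since the two halves need not be separated, the main difficulty is to keep the upper inputs together.

Fix three consecutive inputs $z^-<z<z^+$. Call an input *high* if it is at least $z$, and *low* otherwise. A packing has a *core* if its high members are consecutive in the list, have gaps exactly $L$, and form a unimodal list.

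**Lemma 7.** *Let $z^+-z\le z-z^-$, and start from a packing whose only high member is $z$. Consider entry sequences in which $z$ or $z^+$, whenever free, is entered next. Assume either that there are no strays, or that the inequality is strict and no high input is won by a stray. Then the entries can be made so that there is always a core, up to and including the first moment, if any, at which $z$ and $z^+$ are both free. At that moment the packing is full and all its members are high.*

*Proof.* Before each entry, each of $z,z^+$ is anchored or is the input being entered. After a replacement, therefore, neither is free unless it is the replaced input. So the priority given to them is compatible with the definition of an entry sequence. Losses always preserve the core property.

*A low input is entered.* Its closest input is low or is $z$. The neurons between $z$ and a high neighbour are assigned the upper side of $z$. An insertion therefore takes place outside the core and shifts the core rigidly, if at all. The only high input that can be replaced is $z$, which is at an end of the core. The property is preserved.

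*A high input $c$ is entered at a closest input $b$ that is high.* No anchored input lies between $b$ and $c$, so a replacement preserves the property. An insertion puts $c$ next to $b$ and leaves all gaps in the core equal to $L$.

If $b$ is the largest member, then $b$ and $c$ are the two largest, and unimodality holds in either order. Otherwise $b$ has exactly one larger neighbour, at gap $L$. By Lemma 3(a), $c$ is inserted towards that neighbour if $c>b$, and away from it if $c<b$. Unimodality again holds.

*The remaining case.* Here $z$ is entered, $z^-$ is anchored, and $z^+-z=z-z^-$. By assumption there are no strays. If $z^+$ faces $z$, use Lemma 3(a) with $b=z^+$, which is covered above. The input $z$ has just become free in one of three ways.

1. It was replaced by a high input. That input must be $z^+$, which then faces $z$.
2. It was lost, say on the left. The core now begins the list, and its smallest member $z^+$ is its first or last member. If first, it faces $z$ by (F). If last, it has a low neighbour on its right, because $z^-$ is anchored. Before the insertion, the gap following the core was at most $2W+1$, as there were no strays. Insertion of a high input shortened this gap or made it $L$. Insertion of a low input, with loss of $z$, made the gap following the core equal to $L$. So the gap is at most $2W$, the two blocks overlap, and $z^+$ faces $z$.
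3. It was replaced by a low input. That input must be $z^-$, since otherwise $z^-$ would have been closer to it than $z$. Now $z^-$ has exactly one larger neighbour, the end of the core, at gap $L$. Lemma 3(a) with $b=z^-$ inserts $z$ between them, which preserves the property.

Finally, if $z$ and $z^+$ become free together, they were the first and last members and have both been lost. The packing is then full, and all its members are high. ∎

*Proof of Theorem 1.* By Lemma 1 it suffices to force $D$. The hypothesis gives $M>m$ and $M\ge2m-2$. If $m\ge3$, use only $2m-2$ of the inputs, so that we may take $M=2m-2$. By Lemma 5, assume that no neuron is pinned.

**The case $m\le2$.** Lemma 4 gives a full packing. If it has two members, it is monotone and Lemma 6 applies. If it has the single member $b$, enter another input $c$.

Should the result again have one member, all weights lie on the same side of $c$ as $b$. Entering $b$ then inserts it at neuron $1$ or $N$. If $N\le L$, all weights are on one side of $b$ and are ordered by (5). If $N>L$, then $c$ is not lost, and Lemma 6 applies.

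From now on $m\ge3$, so every full packing has at least two members. By Lemma 6, the proof is complete as soon as a full packing is monotone.

**Step 1: a full packing with a core.** Put $g_j=\omega_{j+1}-\omega_j$, so that $g_{m-1}$ is the middle gap of $S$. After reflecting the real line if necessary, one of two cases holds.

*Case $g_m\le g_{m-1}$.* Take $z=\omega_m$. Apply Lemma 4 to $\{\omega_1,\dots,\omega_m\}$, and then enter $z$ if it is free. There are no strays and $z$ is the only high member, so Lemma 7 applies.

*Case $g_{m-1}<\min(g_{m-2},g_m)$.* Take $z=\omega_{m-1}$, so that $z^+=\omega_m$. Apply Lemma 4 to $S\setminus\{z^+\}$, which has at least $m$ elements. Enter $z$ if it is free, make a preparation, and delete from the list all members above $z$. Every stray is now near an input at least $\omega_{m+1}$.

Begin an entry sequence as in Lemma 7, using only $\omega_1,\dots,\omega_m$. When one of $z,z^+$ is entered, the anchor of the other is closer to it than any stray, so that lemma applies. By Lemma 4 the strays eventually disappear.

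In either case, run the entry sequence of Lemma 7 on with all of $S$. Since $M>m$, Lemma 4 yields a full packing, and this packing has a core.

**Step 2: a unimodal list.** Continue the sequence with high inputs only, for as long as some high input is free and some low input is anchored. Each insertion moves every low anchor away from the core, so this terminates.

There are at least $m-1$ high inputs and at most $m$ anchors. Hence at most one low member remains, and it is an end member. The whole list is unimodal.

At most one member is below $\omega_{m-1}$. Call it $a$, and put $a=\omega_1$ if there is none. The set

$$R=\{a,\omega_{m-1},\omega_m,\dots,\omega_M\}$$

has $m+1$ elements and contains all the members.

**Step 3: the two smallest members at one end.** Only inputs in $R$ are used in this step. Unless it becomes monotone, the list keeps exactly one turn. Its smallest member is at an end, and the second smallest is either its neighbour or the opposite end member. By Lemma 6, make both ends clean. They then remain clean.

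Enter $a$ if it is free. By symmetry, assume it is the first member. Run an entry sequence in $R$. The input $a$ faces all larger inputs, so it cannot be replaced, and nothing is inserted beyond it. Each insertion moves it left, and eventually it is lost. By (F), the new first member $f$ faces downwards.

If $f$ is the smallest member, entering $a$ inserts it beyond $f$, and the step is complete. Otherwise the last member $e$ is the smallest. We may assume that $f$ is the second smallest, since otherwise the step is already complete.

Enter $a$. If it is inserted beyond $e$, we are done. If not, it replaces $e$, and its anchor is $N$ because the end is clean. Now enter $e$. Its closest input is $f$ or $a$, and both face it. So $e$ is inserted and $a$ is lost.

- If $e$ is inserted beyond $f$, then $e,f$ are the two smallest members and begin the list.
- If $e$ is inserted next to $a$, it becomes the last and smallest member, and it faces $a$ by (F). Entering $a$ inserts it beyond $e$.

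After reversing the chain if necessary, the list begins with its two smallest members in increasing order. Call the second one $y$. Since $y\in R\setminus\{a\}$, we have $y\ge\omega_{m-1}$.

**Step 4: removing the turn.** The members not exceeding $y$ form an increasing initial segment, of length at least two, which ends with $y$. While the list is not monotone, run an entry sequence with inputs below $y$. Their closest inputs lie in this segment.

By (E1)–(E3), an entry either replaces the first member by a smaller one, or inserts the new input in its correct place to the left of $y$. The description of the segment is preserved, and each insertion moves the anchor of $y$ to the right.

Eventually, therefore, the list is monotone or every input not exceeding $y$ is anchored. In the second case the segment has at least $m-1$ members. It is followed by at most one member, which is larger than $y$, so the list is again monotone. Lemma 6 now forces $D$. ∎

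## 4. A Support on which Self-Organisation Fails

**Theorem 2.** *Let $M\ge3$, $W\ge1$ and $N_0=(\lfloor M/2\rfloor+1)(W+1)$. Suppose that $N\ge N_0+1$ if $M$ is even, and that $N\ge N_0+W$ if $M$ is odd. There are a set $S$ of $M$ inputs, a constant gain and a neighbourhood satisfying (2), and a nonempty open set $U\subset\mathbb R^N$, such that no input sequence leads from $U$ to $D$.*

In the example two groups of inputs hold opposite ends of the chain with opposite orientations, and neither group is large enough to dislodge the other.

*Proof.* Put $k=\lfloor M/2\rfloor+1\ge2$ and $l=M-k\ge1$. The hypothesis gives

$$kL<N,\qquad N-lL\ge2L-1.\tag{6}$$

Take the inputs

$$b_j=j\quad(1\le j\le l),\qquad c_j=3^k+2l+3^j\quad(1\le j\le k).$$

Distances within either group are smaller than distances between the groups. Also, $c_j$ is closer to every smaller $c_i$ than to any larger one. All these distances are integers.

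Fix $0<\varepsilon<1/(4c_k)$, and set $\alpha=1-\varepsilon^L$ and $h(d)=(1-\varepsilon^{L-d})/\alpha$ for $0\le d\le W$. A step with input $a$ and winner $v$ multiplies $x_i-a$ by $\varepsilon^{L-|i-v|}$ for $|i-v|\le L$.

Let $U$ consist of the states in which every weight is strictly within $1/4$ of an input, called its *label*, and the following conditions hold.

- **(U1)** For some $q\ge2L-1$, neurons $1,\dots,q$ have nondecreasing labels among the $c_j$. The remaining neurons have labels among the $b_j$ and strictly decreasing weights.
- **(U2)** $x_i>b_j$ whenever $i\le N-(j-1)L$.
- **(U3)** If the interval $I_j$ of neurons labelled $c_j$ is nonempty, it contains a *centre* $v_j\le1+(j-1)L$ with $I_j\subseteq B(v_j)$. Within $I_j$, the distance $|x_i-c_j|$ increases strictly as $i$ moves away from $v_j$ in either direction.
- **(U4)** For $i\in I_j$, we have $x_i<c_j$ if $i<v_j$, and $x_i>c_j$ if $v_j<i\le2L-1$.

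The set $U$ is open. It contains the states with $x_i=c_2+(i-L)/(8L)$ for $i\le2L-1$ and the remaining weights decreasing in $(b_l,b_l+1/4)$.

By (U3), $I_j\subseteq[1,jL]$. Hence $q<N$ by (6), and $x_1>x_N$. On the other hand (U1), (U3) and (U4) give $x_1<x_2$. So $U\cap D=\emptyset$, and it remains to show that every step preserves $U$.

A step with input $a$ and winner $v$ gives the label $a$ to all of $B(v)$. It also has the following property, by the choice of $\varepsilon$.

**(∗)** Let $i\in B(v)$, and let $i'$ be adjacent to $i$ and farther from $v$. If $x_{i'}\ne a$ and $|x_{i'}-a|\ge\min(|x_i-a|,3/4)$ before the step, then $|x_{i'}-a|>|x_i-a|$ after it.

*The input is $b_j$.* The winner satisfies $v>q$, and by (U1) and (U2) also $v\ge N-(j-1)L$. Only neurons $i>N-jL$ move. This preserves (U2), and by (6) it preserves $q\ge2L-1$. The neurons to the left of $v$ lie above $b_j$ and those to the right lie below it. By (∗), the final segment, possibly enlarged, is still decreasing. Each $I_s$ loses at most a final portion.

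*The input is $c_j$.* Condition (U2) is clearly preserved. There are three cases.

1. *$I_j$ is nonempty.* The winner is $v=v_j$, and $B(v)\supseteq I_j$.
2. *$I_j$ is empty and some $I_s$ with $s<j$ is nonempty.* Take the largest such $s$. The winner $v$ has the largest weight in $I_s$. Thus $v\le(j-1)L$, and $v\ge v_s$ by (U3) and (U4). In particular $B(v)$ contains the part of $I_s$ to the right of $v$. No neuron $i\le2L-1$ belongs to that part, since (U3) and (U4) would give $x_i>x_v$.
3. *Every $I_s$ with $s\le j$ is empty.* The winner has the smallest weight in the first nonempty $I_s$. That interval contains neuron 1, so by (U3) it lies in $[1,2L-1]$. Its weights increase by (U3) and (U4). Hence $v=1$.

In each case $v\le1+(j-1)L$, the new $I_j$ is $B(v)$, and (U1) is preserved. The neurons to the left of $v$ lie below $c_j$, and those with $v<i\le2L-1$ lie above it. Together with (∗), this gives (U3) and (U4) for the new $I_j$, with centre $v$. An interval $I_s$ with $s<j$ loses at most a final portion. One with $s>j$ loses at most an initial portion, contained in $[1,jL]$.

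It remains to check the shortened intervals, for either kind of input. If the centre of $I_s$ survives, (U3) and (U4) are inherited. If it is removed with a final portion, take the last remaining neuron as the new centre. If it is removed with an initial portion, take the first remaining neuron, whose index is at most $jL+1\le1+(s-1)L$. In both cases what remains lies on one side of the old centre, so (U3) and (U4) hold. Thus $U$ is invariant. ∎

## 5. Conclusion

Under (2), any $M\ge3$ distinct inputs organise a chain of up to $(\lfloor M/2\rfloor+1)(W+1)$ neurons with probability one, and the time taken has an exponential tail. For even $M$, and for all $M\ge3$ when $W=1$, this is the exact limit of a guarantee that covers every support, gain and neighbourhood satisfying (2). For odd $M$ the values $N_0<N<N_0+W$ are not decided here. The counterexamples use a gain close to 1 and a nearly flat neighbourhood, so they do not exclude longer chains for particular parameters.

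In practical terms, a chain with $N>2(W+1)$ is certain to organise once the data contain $2\lceil N/(W+1)\rceil-2$ distinct values, wherever those values lie.

## References

[1] C. Bouton and G. Pagès. Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli. *Stochastic Processes and their Applications*, 47:249–274, 1993.

[2] M. Cottrell and J.-C. Fort. Étude d'un processus d'auto-organisation. *Annales de l'Institut Henri Poincaré*, 23(1):1–20, 1987.

[3] M. Cottrell, J.-C. Fort and G. Pagès. Theoretical aspects of the SOM algorithm. *Neurocomputing*, 21:119–138, 1998. arXiv:0704.1696.

[4] J. A. Flanagan. Self-organisation in Kohonen's SOM. *Neural Networks*, 9:1185–1197, 1996.

[5] J. A. Flanagan. Sufficient conditions for self-organisation in the one-dimensional SOM with a reduced width neighbourhood. *Neurocomputing*, 21:51–60, 1998.

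[6] J. A. Flanagan. Self-organisation in the SOM with a finite number of possible inputs. In *Proceedings of ESANN 2000*, pages 261–266. D-Facto, 2000.

[7] J. A. Flanagan. Self-organization in the one-dimensional SOM with a decreasing neighborhood. *Neural Networks*, 14:1405–1417, 2001.

[8] J.-C. Fort and G. Pagès. On the a.s. convergence of the Kohonen algorithm with a general neighborhood function. *Annals of Applied Probability*, 5(4):1177–1216, 1995.

[9] T. Kohonen. *Self-Organizing Maps*. Springer, Berlin, 1995.

[10] A. A. Sadeghi. Self-organization property of Kohonen's map with general type of stimuli distribution. AGTM Report 181, Universität Kaiserslautern, 1997.
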